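# Can Epistemic Uncertainty Imitate Aleatoric Uncertainty? A Curvature Trichotomy for the Possibilistic Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possibilistic inference treats a parameter as fixed but unknown, and replaces the integral in the marginal likelihood by a supremum. We ask how well this supremum can reproduce the law of data whose parameter was in fact drawn at random. We consider smooth, identifiable i.i.d. models on a compact convex parameter set, with positive definite information and under moment conditions. Let $D_n$ be the least Kullback–Leibler divergence from the Bayesian marginal to a normalised possibilistic evidence. The possibility prior may be arbitrarily irregular and may depend on $n$. For every Bayesian prior with a smooth density, $nD_n$ converges to one eighth of the prior mean of the model's squared mean curvature, a Willmore energy. If the density also tapers off where it vanishes, only three rates are possible: $n^{-1}$, $n^{-2}$, and faster than every power. The second belongs to minimal non-flat models, such as the Cauchy location–scale family, and we find its constant. For tapered priors that are positive in the interior, the third characterises exponential families.

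## 1. Overview & Contributions

**Two Kinds of Evidence:** Let $x=(x_1,\dots,x_n)$ be i.i.d. with density $p_X(\cdot|\theta)$, and let $L$ be the log-likelihood. Hieu et al. (2025), following Houssineau et al. (2019), distinguish aleatoric uncertainty (AU) from epistemic uncertainty (EU). A random parameter receives a probability $\Pi$. A fixed but unknown parameter receives a possibility function $f$. The denominators of the two Bayes rules are

$$m_\Pi(x)=\int_\Theta e^{L(\theta)}\,\Pi(d\theta),\qquad m_f(x)=\sup_{\theta\in\Theta}f(\theta)e^{L(\theta)} .$$

**The Question:** By the possibilistic Bernstein–von Mises theorem of Hieu et al., the two posteriors have the same limiting shape. The evidence is the other output of Bayes' rule, and it is what gets passed on to model comparison or to a higher level of a hierarchy. If the parameter was in fact random, can some possibility prior produce the same evidence, up to a constant? If not, how close can the best one come?

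**Contributions:** Under the conditions of Section 2, we prove:

1. The least divergence is $O(n^{-1+s})$ for every $s>0$, uniformly over all $\Pi$.
2. For smooth priors, its term of order $n^{-1}$ is a Willmore energy of the model.
3. For tapered priors, the divergence is of exact order $n^{-1}$, of exact order $n^{-2}$, or smaller than every power. Both leading constants are explicit.

**Related Work:** Exact matching in exponential families is an instance of convex duality. Gribonval (2011) used this duality to write Gaussian posterior means as MAP estimators; see also Polson and Scott (2016). Okudo and Yano (2023) match posterior means and MAP estimators asymptotically for regular pairs of priors.

The closest work on the evidence itself comes from universal coding and concerns $f\equiv1$. Takeuchi and Barron (2024) show that Bayes mixtures over a non-exponential family miss the minimax worst-case regret, because observed and expected information differ. Barron et al. (2014) represent the maximised likelihood as a signed mixture. The curvatures below are those of Efron (1975) and Amari (1985). Their link with the observed information is due to Efron and Hinkley (1978).

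Our main new step is a lower bound over all possibility priors. A rough $f$ makes $m_f$ depend on the observed information, which is exactly the dependence that $m_\Pi$ has. We show that this cannot be exploited, even for lattice data.

## 2. Evidence under AU and EU

The set $\Theta\subset\mathbb R^d$ is compact and convex, with non-empty interior. The densities are taken with respect to a $\sigma$-finite measure $\mu$. Write $\ell_\theta=\log p_X(\cdot|\theta)$. We assume throughout:

1. $p_X>0$, and $\theta\mapsto\ell_\theta(x_1)$ is $C^\infty$ on a neighbourhood of $\Theta$ for every $x_1$.
2. The model is identifiable, and the Fisher information $I(\theta)$ is positive definite on $\Theta$.
3. $\int\big(1+\sup_\Theta|\nabla^k\ell_\theta|\big)^q\,\sup_\Theta p_X(\cdot|\theta)\,d\mu<\infty$ for all $k,q\ge1$.

**Definition (Imitation Gap):** Let $Z_f=\int m_f\,d\mu^n$. The *imitation gap* of $\Pi$ is

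$$D_n(\Pi)=\inf_f\ \mathrm{KL}\big(m_\Pi\,\big\|\,m_f/Z_f\big),$$

where $f$ ranges over all functions $\Theta\to[0,1]$ with supremum $1$.

Each $m_f$ is measurable, since the supremum can be taken over a countable dense subset of the graph of $f$. The density $m_f/Z_f$ is the prediction with minimax log-loss regret against $m_f$ (Shtarkov, 1987; Grünwald, 2007).

⟶ The gap is the least expected log-loss incurred by treating a random parameter as merely unknown.

**Definition (Smooth and Tapered Priors):** A prior is *smooth* if it has a density $w$ with bounded derivatives of all orders in the interior of $\Theta$. It is *tapered* if, in addition, $w$ extended by zero is $C^\infty$ on $\mathbb R^d$ and $|\nabla^kw|\le C_{k,s}w^{1-s}$ for all $k\geq1$ and $s\in(0,1)$.

The uniform and Jeffreys priors are smooth. A density proportional to $e^{-1/u}$ is tapered whenever $u\ge0$ is $C^\infty$ on $\mathbb R^d$ and vanishes outside $\Theta$.

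## 3. Important Notations

Regress each entry of $\nabla^2\ell_\theta(X)$ on the constants and the scores, with $X\sim p_X(\cdot|\theta)$. The matrices $\Gamma^k(\theta)$ below are the regression coefficients, and $X'$ is an independent copy of $X$.

| Notation | Formula |
|---|---|
| Residual Hessian | $h_\theta=\nabla^2\ell_\theta+I(\theta)-\sum_k\Gamma^k(\theta)\,\partial_k\ell_\theta$ |
| Second fundamental form | $B_\theta=I(\theta)^{-1/2}h_\theta I(\theta)^{-1/2}$ |
| Squared mean curvature | $\kappa_1(\theta)=E_\theta\big[(\operatorname{tr}B_\theta(X))^2\big]$ |
| Quartic curvature | $\kappa_2(\theta)=E_\theta\big[(\operatorname{tr}B_\theta(X)B_\theta(X'))^2\big]$ |

*Table 1. Both curvatures are continuous in $\theta$ and independent of the parametrisation.*

The model is *minimal* where $\kappa_1=0$. The quantity $\kappa_2$ is the squared Hilbert–Schmidt norm of the covariance of $B_\theta(X)$, so it vanishes exactly when $h_\theta=0$ a.e. For $d=1$, $\kappa_1$ is the square of Efron's statistical curvature.

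## 4. The Gap for Arbitrary Priors

**Theorem 1 (Universal Imitation):**

1. For every $s>0$, $\sup_\Pi D_n(\Pi)=O(n^{-1+s})$, where $\Pi$ ranges over all probabilities on $\Theta$.
2. Suppose that $\ell_\theta=\ell_{\theta_0}+\eta(\theta)\cdot T-A(\theta)$, with $\eta$ continuous and $\eta(\Theta)$ convex. Then for every $\Pi$ and $n$ there is an $f$ with $m_f/Z_f=m_\Pi$.

⟶ Part 2 is the duality mentioned in Section 1. For instance, a coin drawn at random from a finite collection is imitated exactly by a possibility prior on an interval of biases.

## 5. Asymptotic Behaviour of the Gap

**Theorem 2 (Willmore Law):** If $\Pi$ is smooth, then

$$\lim_{n\to\infty}nD_n(\Pi)=\frac18\int\kappa_1\,d\Pi .$$

⟶ Away from the boundary and from small values of $w$, the optimal sequence that we construct is asymptotically proportional to $w/\sqrt{\det I}$. This is also the weight in the estimator of Wallace and Freeman (1987).

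**Theorem 3 (Minimal Models):** Assume that:

1. $\Pi$ is tapered.
2. $\kappa_1=0$ $\Pi$-a.e.

Then

$$\lim_{n\to\infty}n^2D_n(\Pi)=\frac1{16}\int\kappa_2\,d\Pi .$$

If this limit is zero, then $D_n(\Pi)=O(n^{-k})$ for every $k$.

**Corollary:** Let $\Pi$ be tapered, with $w>0$ in the interior of $\Theta$. The following are equivalent:

1. $\liminf n^2D_n(\Pi)=0$.
2. $D_n(\Pi)=O(n^{-k})$ for every $k$.
3. $\ell_\theta=\ell_{\theta_0}+\eta(\theta)\cdot T-A(\theta)$ a.e., for some $\mathbb R^d$-valued statistic $T$.

⟶ If one such prior can be imitated exactly at infinitely many sample sizes, then the model is an exponential family of order $d$.

We do not treat the order of the gap for minimal models with untapered priors. Nor do we treat the reverse problem of imitating a given $f$ by some $\Pi$.

## 6. Examples

**Example (Cauchy Observations):** By affine invariance it suffices to compute at location $0$ and scale $1$. Write $X=\tan\alpha$, with $\alpha$ uniform on $(-\pi/2,\pi/2)$.

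If only the location is unknown, then $B=-2\cos2\alpha-\cos4\alpha$ and $\kappa_1=5/2$. Hence $D_n\sim5/(16n)$ for every smooth prior.

If the scale is also unknown, the scores are $\sin2\alpha$ and $-\cos2\alpha$, and

$$B=\begin{pmatrix}-\cos4\alpha&-\sin4\alpha\\-\sin4\alpha&\cos4\alpha\end{pmatrix}.$$

Thus $\kappa_1=0$ and $\kappa_2=2$, so $D_n\sim1/(8n^2)$ for every tapered prior. Adding the scale parameter improves the rate by a full power of $n$.

**Example (Gaussian Mean on a Surface):** Let $X\sim\mathrm N(\iota(\theta),\mathrm{Id})$, where $\iota$ is a smooth embedding with image $\Sigma$. Then $B_\theta(X)$ is the inner product of $X-\iota(\theta)$ with the second fundamental form of $\Sigma$, written in an orthonormal frame. Hence $\kappa_1=|\mathbf H|^2$, where $\mathbf H$ is the trace of that form. Under the Jeffreys prior,

$$nD_n\to\frac1{8\operatorname{vol}\Sigma}\int_\Sigma|\mathbf H|^2 ,$$

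and the integral is the Willmore energy of $\Sigma$. For a minimal surface in $\mathbb R^3$ and a tapered prior, $n^2D_n$ tends to one quarter of the prior mean of the squared Gauss curvature.

## Appendix A. Typical Samples

Fix $0<\delta\le10^{-4}$ and set

$$r=n^{-1/2+\delta},\qquad\rho=n^{-1/2+2\delta},\qquad\tau=e^{-n^\delta}.$$

All estimates are for large $n$. Constants do not depend on $n$ or on the sample, and in Appendices A and B they do not depend on $\Pi$. We write $O(n^{-\infty})$ for a quantity smaller than every power of $1/n$. The symbols $\mathbb P,\mathbb E$ refer to $\theta\sim\Pi$ and $x\sim P_\theta$, where $P_\theta$ is the law of the sample.

For a bounded function $g\ge0$ that is not identically zero, put $\Delta_g=\log(m_g/m_\Pi)$. With $\psi(u)=e^u-1-u$,

$$\mathbb E\psi(\Delta_g)=\mathrm{KL}(m_\Pi\|m_g/Z_g)+\psi(\log Z_g),\qquad\text{so}\qquad D_n=\inf_g\mathbb E\psi(\Delta_g).\tag{1}$$

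Let $\mathcal K(\theta,\vartheta)=E_\theta[\ell_\theta-\ell_\vartheta]$. By Condition 3, the functions $\mathcal K$, $I$, $\Gamma^k$ and $E_\theta B_\vartheta$ have bounded derivatives of all orders. Let $\mathcal T_\theta$ be the set of samples such that

$$\sup_\Theta\big|\nabla^k\big(L/n+\mathcal K(\theta,\cdot)\big)\big|\le r,\qquad1\le k\le5 .$$

Samples in $\mathcal T=\bigcup_\theta\mathcal T_\theta$ are called *typical*. Put $m_{\mathbf 1}=\sup_\Theta e^L$ and $W_n(t)=n^{-1/2}\sum_iB_t(x_i)$.

**Lemma 1:**

(a) $\int m_{\mathbf 1}\,d\mu^n\le Cn^{d+1}$. Both $\sup_\theta P_\theta(\mathcal T_\theta^c)$ and $\int_{\mathcal T^c}m_{\mathbf 1}\,d\mu^n$ are $O(n^{-\infty})$.

(b) If $x\in\mathcal T_\theta$, the MLE $\hat\theta$ is unique and $|\hat\theta-\theta|\le Cr$. Moreover, on $\Theta$,

$$L(\vartheta)\le L(\hat\theta)-c_0n|\vartheta-\hat\theta|^2,\qquad\big|\nabla^k\big(L/n+\mathcal K(\hat\theta,\cdot)\big)\big|\le Cr\quad(1\le k\le5).\tag{2}$$

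(c) If $x\in\mathcal T$ and $|t-\hat\theta|\le\rho$, then $|W_n(t)|\le Cn^\delta$ and $|W_n(t)-W_n(\hat\theta)|\le Cn^{-1/2+4\delta}$.

*Proof.* (a) For $q>d$, Morrey's inequality states that $\sup_\Theta|F|^q\le C_q\int_\Theta(|F|^q+|\nabla F|^q)$. Take $F=\nabla^k(L/n+\mathcal K(\theta,\cdot))$. Under $P_\theta$, both $F$ and $\nabla F$ are averages of centred i.i.d. terms. Rosenthal's inequality gives $E_\theta\sup|F|^q\le C_qn^{-q/2}$, and Markov's inequality bounds $P_\theta(\mathcal T_\theta^c)$.

Next take $F=e^{L/q}$ with $q=d+1$. This gives $m_{\mathbf 1}\le C\int_\Theta(1+|\nabla L|^{d+1})e^Ld\theta$. Integrate over all samples, or over $\mathcal T^c\subset\mathcal T_\theta^c$ using Cauchy–Schwarz.

(b) Condition 2 and compactness give $\mathcal K(\theta,\vartheta)\ge c|\vartheta-\theta|^2$. Therefore

$$L(\vartheta)-L(\theta)\le nr|\vartheta-\theta|-cn|\vartheta-\theta|^2,$$

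and all maximisers lie within $Cr$ of $\theta$. On a ball of fixed radius about $\theta$ we have $\nabla^2L\preceq-cn\,\mathrm{Id}$. The first bound in (2) follows from this concavity inside the ball, and from the last display outside it. The second bound holds because the derivatives of $\mathcal K$ are Lipschitz in its first argument.

(c) The matrix $W_n(t)/\sqrt n$ is affine in $(\nabla L(t)/n,\nabla^2L(t)/n)$, with smooth coefficients. By (2) it equals $E_{\hat\theta}B_t$ plus a function of $t$ whose value and gradient are $O(r)$. Since $B_t$ is orthogonal to the constants and the scores at $t$, we have $E_{\hat\theta}B_t=O(|\hat\theta-t|^2)$. ∎

We take $c_0$ so small that $I\succeq2c_0\mathrm{Id}$ on $\Theta$. By (2), typical samples satisfy

$$e^{L(\vartheta)}\le\tau^2m_{\mathbf 1}\qquad\text{whenever }|\vartheta-\hat\theta|\ge\rho.\tag{3}$$

Call $x$ *regular* if it is typical and $m_\Pi\ge\tau m_{\mathbf 1}$. By Lemma 1(a), irregular samples have probability $O(n^{-\infty})$.

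Suppose that $\tau\le g\le2$, and that $m_g\le\tau m_{\mathbf 1}$ on typical irregular samples. Then $\Delta_g\ge-n^\delta$ everywhere, so $\psi(\Delta_g)\le e^{\Delta_g}+n^\delta$. Lemma 1(a) gives

$$\mathbb E[\psi(\Delta_g);\,x\text{ irregular}]=O(n^{-\infty}).\tag{4}$$

## Appendix B. Proof of Theorem 1

Let $Q$ be the Bayesian posterior given $x$, conditioned on a set $V$ of positive prior mass. Put $m_V(x)=\int_Ve^{L_x}d\Pi$. For any other sample $y$, Jensen's inequality gives

$$m_\Pi(y)\ge m_V(x)\exp\int(L_y-L_x)\,dQ.\tag{5}$$

*Part 2.* Let $g(\theta)=\inf_ym_\Pi(y)e^{-L_y(\theta)}$. Then $g\le1$ and $m_g\le m_\Pi$. Take $V=\Theta$, and choose $\bar\theta$ with $\eta(\bar\theta)=\int\eta\,dQ$. The function $L_y-L_x$ is affine in $\eta$, so its integral equals its value at $\bar\theta$. Then (5) gives $g(\bar\theta)e^{L_x(\bar\theta)}\ge m_\Pi(x)$. Thus $m_g=m_\Pi$, and we take $f=g/\sup g$.

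*Part 1.* Define

$$g_0(\theta)=\inf\big\{m_\Pi(y)e^{-L_y(\theta)}:\ y\in\mathcal T,\ |\hat\theta(y)-\theta|\le\rho\big\}.$$

The infimum includes every $y\in\mathcal T_\theta$. Hence $g_0(\theta)P_\theta(\mathcal T_\theta)\le1$, and $g_0\le2$. By the definition of $g_0$ and (3),

$$m_{g_0}\le\max(m_\Pi,\tau m_{\mathbf 1})\quad\text{on }\mathcal T.\tag{6}$$

Let $x$ be regular, and take $V=\{\vartheta\in\Theta:|\vartheta-\hat\theta|\le\rho\}$. By (3), $m_V(x)\ge(1-\tau)m_\Pi(x)$. Let $\bar\theta\in V$ be the mean of $Q$.

For each $y$ in the infimum defining $g_0(\bar\theta)$, the two MLEs are within $2\rho$ of each other. By (2), the Hessian of $L_y-L_x$ is then $O(n\rho)$. So the integral in (5) is at least $(L_y-L_x)(\bar\theta)-Cn\rho^3$, and

$$g_0(\bar\theta)e^{L_x(\bar\theta)}\ge m_\Pi(x)\exp(-Cn^{-1/2+6\delta}),\qquad|\bar\theta-\hat\theta|\le\rho.\tag{7}$$

For $g=g_0\vee\tau$, we obtain $-Cn^{-1/2+6\delta}\le\Delta_g\le0$ on regular samples. By (1) and (4), $D_n\le Cn^{-1+12\delta}$. Since $\delta$ is arbitrarily small, the result follows. ∎

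## Appendix C. Expansion of the Bayesian Evidence

We prove the two limits together. *Case 1* is the setting of Theorem 2, and *Case 2* is that of Theorem 3. Put $\beta=1/100$ and $\Theta_+=\{\theta\in\operatorname{int}\Theta:w(\theta)>0\}$.

| | $\varepsilon$ | $\Phi(W)$ | $U$ |
|---|---|---|---|
| Case 1 | $n^{-1/2}$ | $\frac12\operatorname{tr}W$ | $\{w\ge n^{-\beta},\ \operatorname{dist}(\cdot,\partial\Theta)\ge2n^{-1/4}\}$ |
| Case 2 | $n^{-1}$ | $\frac14\operatorname{tr}W^2$ | $\{w\ge n^{-2}\}$ |

In Case 2, we use continuity in $t$ to delete a $\mu$-null set, so that $\operatorname{tr}B_t$ vanishes identically for all $t\in\Theta_+$.

In both cases, the $n^{-1/4}$-neighbourhood of $U$ lies in $\Theta_+$. On that neighbourhood, $w\ge cn^{-2}$ and $|\nabla^k\log w|\le C_kn^{k\beta}$ for $k\ge1$. To see this, use that $w$ is Lipschitz in Case 1, and that $w^{\beta/2}$ is Lipschitz in Case 2. We also have

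$$\Pi(U^c)\le Cn^{1-\beta}\varepsilon^2.\tag{8}$$

Let $\mathsf W_t$ be a centred Gaussian matrix with the covariance of $B_t(X)$ under $t$. Define

$$\Phi_t=\Phi-E\Phi(\mathsf W_t),\qquad v(t)=E\Phi_t(\mathsf W_t)^2,\qquad R=\Phi_{\hat\theta}(W_n(\hat\theta)).$$

Then $v=\kappa_1/4$ in Case 1. In Case 2, the formula for the variance of a Gaussian quadratic form gives $v=\kappa_2/8$. Both limits therefore take the form

$$2\varepsilon^{-2}D_n\to\int v\,d\Pi.\tag{9}$$

By Lemma 1(c), $|R|\le Cn^{2\delta}$ on $\mathcal T$, and

$$R=\Phi_t(W_n(t))+o(1)\quad\text{uniformly for }x\in\mathcal T,\ |t-\hat\theta|\le\rho.\tag{10}$$

Apply (10) with $t$ equal to the parameter that generated the data. The central limit theorem and the uniformly bounded moments of $W_n(t)$ under $P_t$ give

$$\mathbb E[R^2;\mathcal T]\to\int v\,d\Pi.\tag{11}$$

**Lemma 2:** There is a smooth function $a=a_n$ on $\Theta_+$ with the following properties.

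(a) On the $n^{-1/4}$-neighbourhood of $U$, we have $|\nabla^ka|\le Cn^{k\beta}$ for $k=1,2$, and
$$a=\log w-\tfrac12\log\det I+\tfrac d2\log(2\pi/n)+O(n^{-1+2\beta}).$$

(b) On compact subsets of $\Theta_+$, $\nabla a$ is bounded uniformly in $n$.

(c) For typical $x$ with $\operatorname{dist}(\hat\theta,U)\le5\rho$,

$$\log m_\Pi=L(\hat\theta)+a(\hat\theta)+\varepsilon R+O(\varepsilon n^{-1/4}).\tag{12}$$

In particular, such samples are regular.

*Proof.* This is the second-order Laplace expansion (Tierney and Kadane, 1986), with errors tracked uniformly. By (3), we may restrict the integral to $\vartheta=\hat\theta+z/\sqrt n$ with $|z|\le n^{2\delta}$. Put $J=-\nabla^2L(\hat\theta)/n$. The increment of $L+\log w$ from $\hat\theta$ to $\vartheta$ is

$$-\tfrac12z^\top Jz+n^{-1/2}P_1(z)+n^{-1}P_2(z)+O\big(n^{-3/2+3\beta}(1+|z|)^5\big),$$

where, with all derivatives taken at $\hat\theta$,

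$$P_1=\nabla\log w\cdot z+\tfrac1{6n}\nabla^3L[z^3],\qquad P_2=\tfrac12\nabla^2\log w[z^2]+\tfrac1{24n}\nabla^4L[z^4].$$

Expand the exponential. The polynomial $P_1$ is odd and integrates to zero, so

$$\log m_\Pi=L(\hat\theta)+\log w(\hat\theta)+\tfrac d2\log\tfrac{2\pi}n-\tfrac12\log\det J+\tfrac bn+O(n^{-3/2+3\beta}),$$

where $b$ is the mean of $P_2+P_1^2/2$ under $\mathrm N(0,J^{-1})$.

In $b$, replace the derivatives of $L/n$ by those of $-\mathcal K(\hat\theta,\cdot)$. By (2), this changes $b$ by $O(n^{2\beta}r)$. The result is a function $b(\hat\theta)$ with $|\nabla^kb|\le Cn^{(k+2)\beta}$ for $k\le2$.

Since $\nabla L(\hat\theta)=0$, we have exactly $J=I^{1/2}(\mathrm{Id}-W/\sqrt n)I^{1/2}$, with $W=W_n(\hat\theta)$ and $I=I(\hat\theta)$. Therefore

$$-\tfrac12\log\det J=-\tfrac12\log\det I+\frac{\operatorname{tr}W}{2\sqrt n}+\frac{\operatorname{tr}W^2}{4n}+O(n^{-3/2+3\delta}).$$

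In Case 2, $\operatorname{tr}W=0$. The lemma follows with

$$a(t)=\log w(t)-\tfrac12\log\det I(t)+\tfrac d2\log(2\pi/n)+b(t)/n+\varepsilon E\Phi(\mathsf W_t),$$

whose last term vanishes in Case 1. ∎

## Appendix D. The Upper Bound in (9)

Put $a^*=a-\frac1{2n}\nabla a^\top I^{-1}\nabla a$. For samples as in Lemma 2(c), we claim that

$$\max_{|\theta-\hat\theta|\le\rho}(L+a^*)(\theta)=L(\hat\theta)+a(\hat\theta)+O(\varepsilon n^{-1/4}).\tag{13}$$

By (2) and $|\nabla a^*|\le Cn^\beta$, the maximiser is $\hat\theta+u$ with $|u|\le Cn^{-1+\beta}$. On that ball,

$$(L+a^*)(\hat\theta+u)=(L+a^*)(\hat\theta)+\nabla a(\hat\theta)\cdot u-\tfrac n2u^\top I(\hat\theta)u+O(n^{-3/2+3\beta}).$$

Maximising the quadratic proves (13).

We now use $e^{a^*}$ near $U$ and $g_0$ away from it. With $\mathsf d=\operatorname{dist}(\cdot,U)$, let

$$g=\tau\ \vee\ e^{a^*}\mathbf 1_{\{\mathsf d\le4\rho\}}\ \vee\ g_0\mathbf 1_{\{\mathsf d\ge2\rho\}} .$$

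On a typical irregular sample we have $\mathsf d(\hat\theta)>5\rho$. So (3) and (6) give $m_g\le\tau m_{\mathbf 1}$ there, and (4) applies.

Let $x$ be regular. By (3), (6), (12) and (13), $\Delta_g\le C\varepsilon n^{2\delta}$. If $\mathsf d(\hat\theta)\le3\rho$, then (12) and (13) give $\Delta_g\ge-C\varepsilon n^{2\delta}$. Otherwise, (7) gives $\Delta_g\ge-Cn^{-1/2+6\delta}$. Thus $|\Delta_g|\le Cn^{-1/2+6\delta}$ on all regular samples.

If moreover $\mathsf d(\hat\theta)\le\rho$, then (3) shows that only the term $e^{a^*}$ matters. In that case $\Delta_g=-\varepsilon R+O(\varepsilon n^{-1/4})$.

By Lemma 1, the remaining regular samples have probability at most $\Pi(U^c)+O(n^{-\infty})$. By (8), they contribute $O(n^{12\delta-\beta}\varepsilon^2)=o(\varepsilon^2)$ to $\mathbb E\psi(\Delta_g)$. Now (11) gives

$$\limsup2\varepsilon^{-2}D_n\le\int v\,d\Pi.\qquad∎$$

## Appendix E. A Local Limit Lemma

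We need $W_n$ to remain Gaussian when the MLE is specified to within $O(1/n)$. The argument follows the Fourier method of Stone (1967) and needs no non-lattice condition.

Fix a $C^\infty$ probability density $k$ supported in the unit ball, and put $k_\sigma=\sigma^{-d}k(\cdot/\sigma)$. Define the finite measure

$$\nu_{n,t}(dx)=(2\pi n)^{d/2}\det I(t)^{1/2}\,k_\sigma(\nabla L(t))\,P_t(dx),$$

and let $\lambda_n(t)$ be its total mass.

**Lemma 3:**

(a) $\sup_{n,t}\lambda_n(t)<\infty$ for each $\sigma$.

(b) For some $\sigma=\sigma_0$, we have $\inf_t\lambda_n(t)\ge1/2$ for large $n$.

(c) Fix $t$ and $\sigma$. Along any subsequence on which $\lambda_n(t)\to\lambda$, the image of $\nu_{n,t}$ under $W_n(t)$ converges weakly to $\lambda\cdot\operatorname{Law}(\mathsf W_t)$.

*Proof.* Let $\chi(\xi,u)$ be the characteristic function of $Y=(\nabla\ell_t(X),B_t(X))$ under $t$. Put $N=(1-|\chi|^2)^{1/2}$, so that $|\chi|^n\le e^{-nN^2/2}$. If $Y'$ is an independent copy of $Y$, then $\sqrt2N(\zeta)=\|e^{i\zeta\cdot(Y-Y')}-1\|_{L^2}$. Hence $N$ is even and subadditive.

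By Taylor's formula, there is a $\delta_0>0$ such that $N(\xi,0)\ge c|\xi|$ for $|\xi|\le\delta_0$, uniformly in $t$. Tile $\mathbb R^d$ by closed cubes of diameter $\delta_0$, one of them centred at the origin. If $\xi_0$ minimises $N(\cdot,u)$ on a cube, then on that cube

$$2N(\xi,u)\ge N(\xi-\xi_0,0)\ge c|\xi-\xi_0|.$$

Therefore, uniformly in $t$, $u$ and the cube,

$$n^{d/2}\int_{\text{cube}}|\chi(\xi,u)|^n\,d\xi\le C.\tag{14}$$

Fourier inversion gives

$$\int e^{i\langle u,W_n(t)\rangle}d\nu_{n,t}=\Big(\frac n{2\pi}\Big)^{d/2}\det I(t)^{1/2}\int\hat k(\sigma\xi)\,\chi(\xi,u/\sqrt n)^n\,d\xi .$$

Since $\hat k$ decreases rapidly, (14) proves (a). For $u=0$, the central cube contributes $1+o(1)$ uniformly in $t$. By (14), the other cubes together contribute less than $1/4$ in modulus once $\sigma$ is large. This proves (b).

For (c), by (14) and Lévy's continuity theorem, it suffices to show on each cube that

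$$n^{d/2}\int_{\text{cube}}\big|\chi(\xi,u/\sqrt n)^n-\chi(\xi,0)^n\,Ee^{i\langle u,\mathsf W_t\rangle}\big|\,d\xi\to0 .$$

If $|\chi(\cdot,0)|<1$ on the cube, both terms are exponentially small.

Otherwise, $e^{i\xi_0\cdot\nabla\ell_t}$ is a.s. equal to a constant $\omega$ for some $\xi_0$ in the cube. Then $\chi(\xi,\cdot)=\omega\chi(\xi-\xi_0,\cdot)$. Substitute $\xi=\xi_0+z/\sqrt n$. The integrand tends to zero by the central limit theorem, because $\nabla\ell_t$ and $B_t$ are centred and uncorrelated. It is dominated by $Ce^{-c|z|^2}$, because $\sqrt nN(z/\sqrt n,u/\sqrt n)\ge c|z|-C|u|$. ∎

## Appendix F. The Lower Bound in (9)

Choose $g=g_n$ with $\mathbb E\psi(\Delta)\le D_n+\varepsilon^3$, where $\Delta=\Delta_g$. By Appendix D, $\mathbb E\psi(\Delta)\le C\varepsilon^2$. By (1), it follows that $\sup g\le Z_g\le2$.

Fix a continuous function $\zeta:\Theta_+\to[0,1]$ with compact support. Let $S$ be a compact neighbourhood of that support, and $S'$ a compact neighbourhood of $S$, both inside $\Theta_+$. For large $n$, $S'\subset U$.

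We use parameters $K$ and $M$ (large) and $\sigma\le1$ (small). The constants $C$ below do not depend on them, but the $o(1)$ terms may.

For typical $x$ with $\hat\theta\in S'$, put $G=\log m_g-L(\hat\theta)-a(\hat\theta)$. By (12),

$$G/\varepsilon=\Delta/\varepsilon+R+o(1).\tag{15}$$

Markov's inequality for $\psi(\Delta)$ and for $R^2$ gives

$$\mathbb P\big(\mathcal T,\ \hat\theta\in S',\ |G|>K\varepsilon/2\big)\le C/K^2+o(1).\tag{16}$$

We show that $G/\varepsilon$ is essentially a function of the MLE, whereas $R$ is asymptotically Gaussian or Gaussian-quadratic given the MLE.

**Step 1: Smoothing the MLE.** This step holds for any fixed $\sigma>0$. Let $\nu_n$ be the measure $w(t)\,dt\,\nu_{n,t}(dx)$ restricted to

$$\{x\in\mathcal T,\ \hat\theta\in S',\ |t-\hat\theta|\le\rho\}.$$

For $t$ within $3\rho$ of $S$, this restriction removes mass $O(n^{-\infty})$ from $\nu_{n,t}$, by Lemma 1.

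On the ball $|t-\hat\theta|\le\rho$, the map $t\mapsto\nabla L(t)$ is a diffeomorphism. Its Jacobian has modulus $(1+o(1))\det(nI(\hat\theta))$, and its image contains the support of $k_\sigma$. Changing variables and using (12), we obtain:

- $|t-\hat\theta|\le C\sigma/n$ on the support of $\nu_n$.
- The $x$-marginal of $\nu_n$ has density $(1+o(1))\,m_\Pi\mathbf 1\{x\in\mathcal T,\hat\theta\in S'\}$, uniformly in $x$.

Take $\sigma=\sigma_0$ for the moment, and let $A^+$ be the $C_2/n$-neighbourhood of a set $A$, for a sufficiently large constant $C_2$. These two facts and Lemma 3(a),(b) give

$$\operatorname{Leb}(A)\le C\,\mathbb P(\mathcal T,\hat\theta\in A^+),\qquad\mathbb P(\mathcal T,\hat\theta\in A)\le C\operatorname{Leb}(A^+),\tag{17}$$

for all Borel sets $A$ within $3\rho$ of $S$.

**Step 2: Spikes of $g$ are rarely near the MLE.** Put $\phi=\log g-a$. Call $\theta$ a *spike* if it lies within $\rho$ of $S$ and $\phi(\theta)>K\varepsilon$. Give it the radius $s_\theta=\sqrt{\phi(\theta)/n}$. Since $\varepsilon\ge1/n$ and $g\le2$,

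$$\sqrt K/n\le s_\theta\le C\sqrt{(\log n)/n}.$$

Let $E(\gamma)$ be the union, over all spikes, of the open balls with centre $\theta$ and radius $\gamma s_\theta$.

If $x$ is typical and $|\hat\theta-\theta|<2c_1s_\theta$ for a spike $\theta$, then

$$G\ge\phi(\theta)-C|\theta-\hat\theta|-Cn|\theta-\hat\theta|^2\ge\phi(\theta)/2>K\varepsilon/2,$$

provided the constant $c_1$ is small enough.

For large $K$ we have $E(\gamma)^+\subset E(\gamma+c_1)$. By the Vitali covering lemma, dilating every ball of a family by a factor $\gamma'\ge1$ multiplies the measure of the union by at most $(5\gamma')^d$. With $C_1=2/\sqrt{c_0}$, (17) and (16) now give

$$\begin{aligned}\mathbb P(\mathcal T,\hat\theta\in E(C_1))&\le C\operatorname{Leb}E(C_1+c_1)\le C\operatorname{Leb}E(c_1)\\&\le C\,\mathbb P(\mathcal T,\hat\theta\in E(2c_1))\le C/K^2+o(1).\end{aligned}$$

Call a typical sample with $\hat\theta\in S$ *good* if $|G|\le K\varepsilon$ and $\hat\theta\notin E(C_1)$. The other typical samples with $\hat\theta\in S$ have probability at most $C/K^2+o(1)$. On good samples,

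$$\phi(\theta)\le K\varepsilon+\tfrac14c_0n|\theta-\hat\theta|^2\qquad\text{for }|\theta-\hat\theta|\le\rho.\tag{18}$$

**Step 3: $G$ is almost a function of $t$.** Define

$$F_x(\theta)=\log g(\theta)+L(\theta)-L(\hat\theta)-a(\hat\theta),$$
$$F_t(\theta)=\log g(\theta)-\tfrac n2(\theta-t)^\top I(t)(\theta-t)-a(t).$$

Then $G=\sup F_x$. Put $e_n(t)=\varepsilon^{-1}\sup F_t$. This is a lower semicontinuous function of $t$ that does not involve the sample.

Let $x$ be good, let $|t-\hat\theta|\le C\sigma/n$, and write $u=|\theta-\hat\theta|$. For $u>\rho$, both functions are at most $C\log n-cn^{4\delta}$. For $u\le\rho$, (2) and (18) bound both by

$$K\varepsilon+Cu+C/n-\tfrac34c_0nu^2\le2K\varepsilon-\tfrac12c_0nu^2 .$$

Both are therefore at most $-3K\varepsilon$ outside a ball $u\le C\sqrt{K\varepsilon/n}$. Inside that ball, wherever $g>0$, Taylor's formula gives

$$|F_x-F_t|\le C(nru^2+\sigma u+\sigma/n)\le\big(C\sigma\sqrt K+o(1)\big)\varepsilon .$$

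Since $\sup F_x\ge-K\varepsilon$, both suprema can be restricted to the ball. So $|G/\varepsilon-e_n(t)|\le C\sigma\sqrt K+o(1)$. By (10) and (15),

$$\big|\Delta/\varepsilon-e_n(t)+\Phi_t(W_n(t))\big|\le C\sigma\sqrt K+o(1).\tag{19}$$

**Step 4: Conclusion.** Write $[z]_M=\min(z^2,M)$, a $2\sqrt M$-Lipschitz function. Put

$$v_M(t)=\inf_{e\in\mathbb R}E[\Phi_t(\mathsf W_t)-e]_M .$$

The function $v_M$ is continuous, because the covariance of $\mathsf W_t$ is. It increases to $v$ as $M\to\infty$: near-minimisers $e$ stay bounded, and Fatou's lemma applies along a convergent subsequence.

We have $2\varepsilon^{-2}\psi(\Delta)\ge(1-o(1))[\Delta/\varepsilon]_M$. By Steps 1 and 2 and (19),

$$2\varepsilon^{-2}\mathbb E\psi(\Delta)\ge\int\zeta(t)w(t)\int[\Phi_t(W_n(t))-e_n(t)]_M\,d\nu_{n,t}\,dt-C\sigma\sqrt{KM}-\frac{CM}{K^2}-o(1).$$

Fix $t$, and pass to subsequences along which $\lambda_n(t)$ converges and $e_n(t)$ converges in $[-\infty,\infty]$. Lemma 3(c) shows that the inner integral is at least $\lambda_n(t)v_M(t)-o(1)$. By Lemma 3(a) and Fatou's lemma, the double integral is at least $\int\zeta v_M\lambda_nw\,dt-o(1)$.

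By Step 1 and the consistency of the MLE,

$$\int\zeta v_M\lambda_nw\,dt=\mathbb E[(\zeta v_M)(\hat\theta);\mathcal T]+o(1)\to\int\zeta v_M\,d\Pi .$$

Let $n\to\infty$, $\sigma\to0$, $K\to\infty$, $M\to\infty$ and $\zeta\uparrow\mathbf 1_{\Theta_+}$, in that order. We obtain $\liminf2\varepsilon^{-2}D_n\ge\int v\,d\Pi$. This proves (9), and with it Theorem 2 and the limit in Theorem 3. ∎

## Appendix G. Flat Models and the Corollary

**Lemma 4:** Suppose that $h_\theta$ vanishes identically for all $\theta$ in an open convex set containing $\theta_0$. Then on that set

$$\ell_\theta=\ell_{\theta_0}+\eta(\theta)\cdot\nabla\ell_{\theta_0}-A(\theta),$$

where $\eta$ is smooth and $\eta(\theta)=\theta-\theta_0+O(|\theta-\theta_0|^2)$, uniformly in $\theta_0$.

*Proof.* Along a segment from $\theta_0$, the identity $\nabla^2\ell=-I+\sum_k\Gamma^k\partial_k\ell$ is an affine differential equation for the score. Its coefficients do not depend on the observation. Hence the score, and then its integral $\ell_\theta-\ell_{\theta_0}$, are affine in $\nabla\ell_{\theta_0}$, with coefficients independent of the observation. Taking covariances gives

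$$\eta(\theta)=I(\theta_0)^{-1}E_{\theta_0}[(\ell_\theta-\ell_{\theta_0})\nabla\ell_{\theta_0}],$$

from which the expansion follows. ∎

*End of the proof of Theorem 3.* Suppose that $\int\kappa_2\,d\Pi=0$. After deleting a $\mu$-null set, $h_\theta$ vanishes identically for all $\theta\in\Theta_+$.

Every $w^s$ with $0<s<1$ is Lipschitz. So the points within $4\rho$ of $\{w=0\}$ have prior mass $O(n^{-\infty})$. Outside an event of probability $O(n^{-\infty})$, the sample is therefore regular and the ball of radius $3\rho$ about $\hat\theta$ lies in $\Theta_+$.

For such a sample, apply Lemma 4 with $\theta_0=\hat\theta$, and take $V$ and $Q$ as in the proof of (7). The map $\theta\mapsto\theta-\eta(\theta)+\int\eta\,dQ$ sends the closed ball of radius $2\rho$ about $\hat\theta$ into itself. Brouwer's theorem gives a point $\bar\theta$ with $\eta(\bar\theta)=\int\eta\,dQ$.

The integral in (5) then equals $(L_y-L_x)(\bar\theta)$ for every $y$. Hence $m_{g_0}(x)\ge(1-\tau)m_\Pi(x)$. For $g=g_0\vee\tau$, the bound (6) gives $|\Delta_g|\le2\tau$ on these samples. On the other regular samples $\Delta_g$ is bounded, by Appendix B. With (4), we get $D_n=O(n^{-\infty})$. ∎

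*Proof of the Corollary.* Clearly 2 implies 1.

If 1 holds, Theorem 2 gives $\kappa_1=0$ and then Theorem 3 gives $\kappa_2=0$, throughout the interior of $\Theta$. Lemma 4 and continuity give 3.

If 3 holds, all derivatives of $\ell_\theta$ lie in the span of $1$ and the coordinates of $T$. This space has dimension at most $d+1$, so it is spanned by $1$ and the $d$ scores. Thus $h_\theta=0$ a.e., and Theorem 3 gives 2. ∎

## References

- Amari, S. (1985). *Differential-Geometrical Methods in Statistics.* Springer.
- Barron, A., Roos, T. and Watanabe, K. (2014). Bayesian properties of normalized maximum likelihood and its fast computation. arXiv:1401.7116.
- Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics* 3.
- Efron, B. and Hinkley, D. V. (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. *Biometrika* 65.
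- Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing* 59.
- Grünwald, P. (2007). *The Minimum Description Length Principle.* MIT Press.
- Hieu, N. M., Houssineau, J., Chada, N. K. and Delande, E. (2025). Decoupling epistemic and aleatoric uncertainties with possibility theory. *AISTATS.*
- Houssineau, J., Chada, N. K. and Delande, E. (2019). Elements of asymptotic theory with outer probability measures. arXiv:1908.04331.
- Okudo, M. and Yano, K. (2023). Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. arXiv:2312.09586.
- Polson, N. G. and Scott, J. G. (2016). Mixtures, envelopes and hierarchical duality. *Journal of the Royal Statistical Society B* 78.
- Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.
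- Stone, C. (1967). On local and ratio limit theorems. *Proceedings of the Fifth Berkeley Symposium.*
- Takeuchi, J. and Barron, A. R. (2024). Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.
- Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *Journal of the American Statistical Association* 81.
- Wallace, C. S. and Freeman, P. R. (1987). Estimation and inference by compact coding. *Journal of the Royal Statistical Society B* 49.
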